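\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{A note on the inertia of symmetrized Toeplitz matrices with few nonzero diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reversing the rows of a real Toeplitz matrix produces a symmetric matrix. When the generating function is a trigonometric polynomial of degree $d\ge1$, the numbers of positive and negative eigenvalues of this matrix are known to differ by at most $2d$, whatever its order. We determine the largest possible difference exactly, for every degree $d$ and every bound $k$ on the number of nonzero diagonals. It is $\min\{k,d+1\}$ for $k\le3$ and $d+1$ for $k\ge4$. Thus three diagonals, with arbitrary positions and real values, never give a difference larger than three, while four diagonals already give the worst case of a full band. The value $d+1$ is attained by the generating function $3\cos d\theta+\cos(d-1)\theta$ on a set of orders of positive lower density. A second family with four diagonals, of degree $3r$ with $r\ge2$, reaches the difference $r$ at an order not exceeding $4r^2+5r$.
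\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep inertia \sep sparse polynomials
\MSC[2020] 15B05 \sep 15A18 \sep 15A63
\end{keyword}

\end{frontmatter}

\section{Introduction}

Much of the spectral information on a Toeplitz matrix $T_n[f]$ can be read from its generating function $f$. The theorems of Szeg\H{o} and of Avram and Parter, together with their extensions to $f\in L^1([-\pi,\pi])$, describe in this way the singular values and, for real-valued $f$, the eigenvalues; see \cite{GS}. For real nonsymmetric Toeplitz systems, Pestana and Wathen \cite{PW} proposed reversing the order of the equations. The new coefficient matrix $Y_nT_n[f]$, where $Y_n$ is the anti-identity, is symmetric, so that MINRES can be used. The reversal preserves the singular values, and what remains to be understood is the signs of the eigenvalues.

Hon, Mursaleen, and Serra-Capizzano \cite{HMS} studied the difference
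\[
s_n(f)=n^+(Y_nT_n[f])-n^-(Y_nT_n[f])
\]
between the numbers of positive and negative eigenvalues. They proved that $s_n(f)=o(n)$ if $f\ne0$ almost everywhere, and that $s_n(f)=O(1)$ if $f$ is a trigonometric polynomial. The constant in the latter estimate is twice the degree of $f$, as recorded in \cite[Theorem 2.4]{FFHMS}, and an example in \cite{HMS} has $s_n(f)=2$. The eigenvalue distribution of $\{Y_nT_n[f]\}_n$ was then obtained by Ferrari et al.\ \cite{FFHMS} and by Mazza and Pestana \cite{MP}. Barbarino et al.\ \cite{BEGMSV} added localization results and, for real even $f$, an alternating sign relation between the suitably ordered eigenvalues of $T_n[f]$ and $Y_nT_n[f]$. For such $f$ the problem is also related to the interlacing of the even and odd spectra of $T_n[f]$, considered by Delsarte and Genin \cite{DG} and by Trench \cite{Trench}. To our knowledge, the best constant in the $O(1)$ estimate has not been determined.

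It is also natural to ask whether the degree is the right parameter. A Toeplitz matrix may have a wide band and only a few nonzero diagonals. Moreover, the signature of a nonsingular Hankel matrix is a signed count of the real poles of a rational function \cite[Chapter XV]{Gant}, and Descartes' rule bounds the number of distinct real zeros of a polynomial in terms of the number of its terms alone. One might therefore hope for a bound on $|s_n(f)|$ which depends only on the number of nonzero diagonals.

We settle both questions. Among the trigonometric polynomials of degree at most $d$ with real Fourier coefficients, at most $k$ of which are nonzero, the maximum of $|s_n(f)|$ over $f$ and $n$ is
\begin{equation}\label{eq:M}
M(k,d)=\begin{cases}\min\{k,d+1\}, & k\le3,\\ d+1, & k\ge4.\end{cases}
\end{equation}
Hence a rule of Descartes type holds up to three diagonals, and from four diagonals on sparsity gives no improvement at all in the worst case. The upper bound $d+1$ is the easy part of (\ref{eq:M}). The substance lies in the bound for three diagonals and in the example with four. Since that example gives no explicit order $n$, we also construct matrices with four diagonals, of arbitrarily large order $n$, whose generating functions depend on $n$ and satisfy $s_n(f)\ge\frac12\sqrt n-1$.

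Our starting point is a version for the inertia of the determinant formula of Baxter and Schmidt \cite{BS}. For three diagonals we then use nonintersecting paths on a cylinder. The fact that such paths permute their endpoints cyclically, so that a suitable sign of the weights removes all cancellation, is known; see Fulmek \cite{Fulmek}. Absence of cancellation in circulant determinants with three diagonals was proved by Loehr, Warrington, and Wilf \cite{LWW}. For four diagonals we use equidistribution, together with a $3$-adic variant of Salem's argument for the multiplicative independence of conjugate algebraic numbers on the unit circle \cite{Salem}.

\section{Preliminaries on Toeplitz matrices}

Rows and columns are numbered from $0$, and $z=e^{\ii\theta}$ whenever $z$ appears in a generating function. If $f$ has real Fourier coefficients $a_j$, $j\in\Z$, then
\[
T_n[f]=[a_{i-j}],\qquad Y_nT_n[f]=[a_{n-1-i-j}],\qquad T_n[f]Y_n=[a_{i+j-n+1}],
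\]
where $0\le i,j<n$. The last two matrices are real Hankel matrices, and they are congruent through $Y_n$. A nonzero trigonometric polynomial $f=\sum_j a_jz^j$ has \emph{degree} $\max\{|j|:a_j\ne0\}$. Its \emph{terms} are the monomials with $a_j\ne0$, and for large $n$ they correspond to the nonzero diagonals of $T_n[f]$.

\begin{definition}
The \emph{signature} of a real symmetric matrix $H$ is $s(H)=n^+(H)-n^-(H)$, so that $s_n(f)=s(Y_nT_n[f])$. The matrix of order $0$ is regarded as nonsingular, with determinant $1$ and signature $0$.
\end{definition}

If $H$ is nonsingular of order $w$, then
\begin{equation}\label{eq:detsign}
s(H)\equiv w \pmod 2,\qquad \sgn\det H=(-1)^{(w-s(H))/2}.
\end{equation}

The result which we refine reads as follows.

\begin{theorem}[{\cite{HMS}; see also \cite[Theorem 2.4]{FFHMS}}]\label{thm:known}
Let $f\in L^1([-\pi,\pi])$ have real Fourier coefficients. If $f\ne0$ almost everywhere, then $s_n(f)=o(n)$. If $f$ is a trigonometric polynomial of degree $d\ge1$, then $|s_n(f)|\le2d$.
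\end{theorem}

We shall replace $Y_nT_n[f]$ by a Hankel matrix whose order does not depend on $n$.

\begin{definition}\label{def:W}
Let $A$ be a real polynomial with $A(0)=1$. Write $1/A(z)=\sum_{j\ge0}c_jz^j$ near the origin, and set $c_j=0$ for $j<0$. For integers $0\le w\le N$ we define
\[
W_{N,w}[A]=[c_{N-1-i-j}]_{i,j=0}^{w-1}.
\]
We also set $\delta_N=1$ for odd $N$ and $\delta_N=0$ for even $N$.
\end{definition}

\section{Preliminaries on matrix analysis}

The results of this section are classical. We include the short proofs of the three lemmas, in the form in which they will be used. The first is the inertia formula for saddle point matrices; see e.g.\ \cite{Gould}.

\begin{lemma}\label{lem:saddle}
Let $K\in\R^{N\times N}$ be symmetric and let $B\in\R^{w\times N}$ have rank $w$. Then
\[
\begin{bmatrix}K&B^T\\B&O\end{bmatrix}
\]
has the same signature and nullity as the restriction of the form $x^TKx$ to $\ker B$.
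\end{lemma}

\begin{proof}
After a change of basis in $\R^N$ we may assume $B=[I_w\ \ O]$. With $x$ and $K$ partitioned accordingly, the quadratic form of the block matrix at $(x,y)$ is
\[
x_2^TK_{22}x_2+2x_1^Ty',\qquad y'=y+\tfrac12K_{11}x_1+K_{12}x_2.
\]
The form $2x_1^Ty'$ in the variables $x_1,y'$ is nondegenerate and has signature $0$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $1\le h\le l$ and let $G=[\gamma_{i+j}]_{i,j=0}^{h-1}$, where $(\gamma_j)_j$ is a real sequence with $\gamma_j=0$ for $j<l-1$ and $\gamma_{l-1}\ne0$. Then $G$ is nonsingular if and only if $h=l$. Moreover, $s(G)=\sgn\gamma_{l-1}$ if $l$ is odd and $l<2h$, and $s(G)=0$ otherwise.
\end{lemma}

\begin{proof}
If $l\ge2h$, then $G=O$. Otherwise $G$ is the direct sum of the zero matrix of order $l-h$ and an anti-triangular matrix of order $2h-l$ with $\gamma_{l-1}$ on its anti-diagonal. The latter matrix stays nonsingular while its other entries are scaled to zero, so it has the inertia of $\gamma_{l-1}Y_{2h-l}$.
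\end{proof}

The next lemma goes back to Frobenius; see \cite[Chapter X]{Gant} and \cite{Iohvidov}.

\begin{lemma}\label{lem:frob}
Let $W_m$ be a nonsingular real Hankel matrix of order $m$, with leading principal submatrices $W_0,\dots,W_m$. Let $r<r'$ be consecutive elements of $\{w:\det W_w\ne0\}$. Then $|s(W_{r'})-s(W_r)|\le1$, and $s(W_w)\in\{s(W_r),s(W_{r'})\}$ for $r<w<r'$.
\end{lemma}

\begin{proof}
Write $W_m=[\mathcal L(x^{i+j})]$, where $\mathcal L$ is a linear functional on the real polynomials. Since $W_r$ is nonsingular, there is a monic polynomial $P$ of degree $r$ with $\mathcal L(x^jP)=0$ for $j<r$. Since $W_m$ is nonsingular, there is a least $l\ge1$ with $\mathcal L(x^{r+l-1}P)\ne0$, and $r+l\le m$. For $1\le h\le l$, the basis
\[
1,x,\dots,x^{r-1},P,xP,\dots,x^{h-1}P
\]
shows that $W_{r+h}$ is congruent to $W_r\oplus[\gamma_{i+j}]_{i,j=0}^{h-1}$, where $\gamma_j=\mathcal L(x^jP^2)$. We have $\gamma_j=0$ for $j<l-1$ and $\gamma_{l-1}\ne0$. Lemma \ref{lem:anti} now gives $r'=r+l$ and both assertions.
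\end{proof}

In a directed graph with weighted edges, the weight of a path or of a family of paths is the product of the weights of its edges. Paths with no edges are allowed.

\begin{theorem}[Lindstr\"om \cite{Lind}, Gessel and Viennot \cite{GV}]\label{thm:LGV}
Consider a weighted acyclic directed graph with finitely many paths between any two vertices. Choose $w$ distinct sources and $w$ distinct sinks among its vertices, and let $C_{ij}$ be the sum of the weights of all paths from the $i$-th source to the $j$-th sink. Then $\det[C_{ij}]$ is the sum, over all families of $w$ vertex-disjoint paths from the sources to the sinks, of the weight of the family times the sign of the permutation which it induces.
\end{theorem}

\section{Main results}

Theorem \ref{thm:main} gives the exact maximum of $|s_n(f)|$. After its proof and some remarks, Theorem \ref{thm:early} shows that with four diagonals a signature proportional to the degree can occur at an order which is only quadratic in the degree.

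For $d\ge1$ and $-1<t<1$, we set
\begin{equation}\label{eq:fdt}
f_{d,t}(\theta)=2\cos d\theta+2t\cos(d-1)\theta=z^{-d}\bigl(1+tz+tz^{2d-1}+z^{2d}\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $d\ge0$, and let $M(k,d)$ be given by (\ref{eq:M}).
\begin{enumerate}
\item If $f$ is a trigonometric polynomial with real Fourier coefficients, of degree at most $d$ and with at most $k$ terms, then
\[
|s_n(f)|\le M(k,d)\qquad\text{for every } n\ge1.
\]
\item There is a real-valued even $f$ of this kind such that $s_n(f)=M(k,d)$ on a set of integers $n$ of positive lower density. More precisely, if $d\ge1$, then each of the equalities
\[
s_n(f_{d,t})=d+1,\qquad s_n(f_{d,t})=-d
\]
holds on a set of positive lower density. This is true for $t=1/3$, and for all $t\in(-1,1)$ outside a countable set.
\end{enumerate}
\end{theorem}

The proof requires four lemmas. The first is the counterpart for the inertia of the formula in \cite{BS}.

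\begin{lemma}\label{lem:red}
Let $f=z^{-w}A(z)$, where $w\ge0$ and $A$ is a real polynomial with $A(0)=1$. For $n\ge1$ and $N=n+w$ we have
\begin{equation}\label{eq:red}
s_n(f)=\delta_N-s(W_{N,w}[A]),
\end{equation}
and $T_n[f]$ and $W_{N,w}[A]$ have the same nullity.
\end{lemma}

\begin{proof}
Write $A=\sum_j\alpha_jz^j$, with $\alpha_j=0$ for $j<0$, and let $K=[\alpha_{i+j-N+1}]_{i,j=0}^{N-1}$. By Lemma \ref{lem:anti}, $K$ is nonsingular and $s(K)=\delta_N$. Comparing coefficients in $A\cdot(1/A)=1$ gives $K^{-1}=W_{N,N}[A]$. Since $a_j=\alpha_{j+w}$, the trailing principal submatrix of $K$ of order $n$ is $T_n[f]Y_n$.

Take $B=[I_w\ \ O]$ in Lemma \ref{lem:saddle}. The block matrix of that lemma then has the signature and the nullity of $T_n[f]Y_n$. On the other hand, block elimination shows that it is congruent to
\[
K\oplus(-BK^{-1}B^T)=K\oplus(-W_{N,w}[A]).\qedhere
\]
\end{proof}

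In the next two lemmas we consider a trinomial
\begin{equation}\label{eq:tri}
A(z)=1-uz^p-vz^q,\qquad 0<p<q,\quad\gcd(p,q)=1,\quad u,v\in\R\setminus\{0\}.
\end{equation}
We fix integers $\mu,\nu$ with $\mu p+\nu q=1$, and we set
\[
\chi=\sgn(u^\mu v^\nu),\qquad
\kappa=\begin{cases}0,&u^qv^p<0,\\1,&u^qv^p>0.\end{cases}
\]

\begin{lemma}\label{lem:sign}
Let $A$ be as in (\ref{eq:tri}), $n\ge0$ and $1\le w\le q$. If $w\equiv\kappa\pmod2$, then
\[
\chi^{nw}\det[c_{n+j-i}]_{i,j=0}^{w-1}\ge0.
\]
\end{lemma}

\begin{proof}
Consider the graph on $\Z$ with edges $a\to a+p$ of weight $u$ and $a\to a+q$ of weight $v$, which we call $p$-steps and $q$-steps. The total weight of the paths from $a$ to $b$ is $c_{b-a}$. We apply Theorem \ref{thm:LGV} with sources $0,\dots,w-1$ and sinks $n,\dots,n+w-1$, and we compute the contribution of a given family of vertex-disjoint paths.

Give the vertex $a$ the label $\mu a\bmod q$. Any $q$ consecutive vertices have distinct labels. A $p$-step increases the label by $1$ modulo $q$, and a $q$-step leaves it unchanged. Number the paths from $1$ to $w$ so that the labels of their sources are $0\le\ell_1<\dots<\ell_w<q$.

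For $0\le\tau\le n$, define the position of a path at time $\tau$ to be its first vertex which is at least $\tau$. This vertex is either a source or the successor of a vertex smaller than $\tau$, so it lies in $[\tau,\tau+q)$. The $w$ positions at time $\tau$ are distinct, and hence they have distinct labels. Let $\ell_i(\tau)$ be $\ell_i$ plus the number of $p$-steps made by path $i$ up to its position at time $\tau$. Then $\ell_i(0)=\ell_i$, and $\ell_i(\tau)$ is congruent modulo $q$ to the label of that position. Extend the notation to all $i\in\Z$ by
\[
\ell_{i+w}(\tau)=\ell_i(\tau)+q,\qquad \ell_i=\ell_i(0).
\]
For each $\tau$ the integers $\ell_i(\tau)$, $i\in\Z$, are distinct, and each of them increases by $0$ or $1$ when $\tau$ increases by $1$. By induction on $\tau$, they are strictly increasing in $i$.

The position of a path at time $n$ lies between $n$ and the endpoint of the path, so it is a sink. By disjointness it is that endpoint. The labels of the sinks are those of the sources increased by $\mu n$. Therefore the increasing sequences $(\ell_i(n))_{i\in\Z}$ and $(\ell_i+\mu n)_{i\in\Z}$ have the same set of values, and there is an integer $e$ such that
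\[
\ell_i(n)=\ell_{i+e}+\mu n\qquad\text{for all } i\in\Z.
\]
It follows that the family induces the $e$-th power of a cycle of length $w$, which has sign $(-1)^{(w-1)e}$. The total number of $p$-steps is
\[
\sum_{i=1}^w(\ell_i(n)-\ell_i)=\mu nw+eq.
\]
The total displacement of the paths is $nw$, so the total number of $q$-steps is $\nu nw-ep$. The contribution of the family is thus
\[
(u^\mu v^\nu)^{nw}\bigl((-1)^{w-1}u^qv^{-p}\bigr)^e.
\]
Since $w\equiv\kappa\pmod2$, we have $(-1)^{w-1}u^qv^{-p}>0$, and every contribution has the sign $\chi^{nw}$.
\end{proof}

Lemma \ref{lem:sign} controls only every second leading principal minor of a Hankel matrix, but this is enough to confine the signature to three values.

\begin{lemma}\label{lem:window}
Let $A$ be as in (\ref{eq:tri}), $N\ge1$ and $0\le w\le\min\{N,q\}$. Then
\[
\bigl|s(W_{N,w}[A])-\kappa\chi^{N-1}\bigr|\le1.
\]
\end{lemma}

\begin{proof}
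Fix $N$ and put $m=\min\{N,q\}$, $W_w=W_{N,w}[A]$ and $\rho=\kappa\chi^{N-1}$. The matrices $W_w$ are the leading principal submatrices of $W_m$, and $W_m$ is nonsingular. Indeed, for $N\le q$ it is anti-triangular with ones on the anti-diagonal. For $N>q$, by Lemma \ref{lem:red}, it has the nullity of $T_{N-q}[z^{-q}A]$, which is triangular with diagonal entries $-v$.

Suppose that $W_w$ is nonsingular. We claim that
\begin{equation}\label{eq:forbidden}
s(W_w)\ne\rho\pm2.
\end{equation}
If $w\not\equiv\kappa\pmod2$, this follows from the parity statement in (\ref{eq:detsign}). If $w\equiv\kappa\pmod2$, we reverse the columns of $W_w$ and apply Lemma \ref{lem:sign} with $n=N-w$ (the case $w=0$ being trivial). With (\ref{eq:detsign}), this gives
\[
(-1)^{(w-s(W_w))/2}=(-1)^{\lfloor w/2\rfloor}\chi^{(N-w)w}.
\]
For even $w$ this means $s(W_w)\equiv0\pmod4$, and for odd $w$ it means $s(W_w)\equiv\chi^{N-1}\pmod4$. In both cases $s(W_w)\equiv\rho\pmod4$, which proves (\ref{eq:forbidden}).

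We have $s(W_0)=0\in[\rho-1,\rho+1]$. By Lemma \ref{lem:frob}, the signature changes by at most $1$ from one nonsingular $W_w$ to the next, so by (\ref{eq:forbidden}) it never leaves this interval. The last assertion of Lemma \ref{lem:frob} covers the singular $W_w$.
\end{proof}

We now turn to the function (\ref{eq:fdt}). For $|t|<1$, the value $f_{d,t}(j\pi/d)$ has the sign $(-1)^j$. Hence $f_{d,t}$ has a zero $\theta_j(t)$ in $((j-1)\pi/d,j\pi/d)$ for $j=1,\dots,d$. The $2d$ distinct numbers $e^{\pm\ii\theta_j(t)}$ are all the roots of the polynomial in (\ref{eq:fdt}). In particular these roots are simple, and each $\theta_j(t)$ is a real analytic function of $t\in(-1,1)$.

\begin{lemma}\label{lem:indep}
The numbers $\pi,\theta_1(t),\dots,\theta_d(t)$ are linearly independent over $\Q$ for $t=1/3$, and for all $t\in(-1,1)$ outside a countable set.
\end{lemma}

\begin{proof}
Let $t=1/3$ and $\zeta_j=e^{\ii\theta_j(t)}$. The numbers $\zeta_j^{\pm1}$ are the roots of
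\[
P(z)=3z^{2d}+z^{2d-1}+z+3.
\]
We first show that $P$ is irreducible over $\Q$. Otherwise, by Gauss's lemma and since $3$ is prime, $P$ has a nonconstant monic factor in $\Z[z]$. All the roots of this factor have modulus $1$, so by Kronecker's theorem they are roots of unity. If $\zeta$ is one of them, then
\[
\eta=\zeta^d+\zeta^{-d}=-\tfrac13\bigl(\zeta^{d-1}+\zeta^{1-d}\bigr)
\]
is an algebraic integer all of whose conjugates have modulus at most $2/3$. Thus $\eta=0$, that is, $\zeta^{2d}=\zeta^{2d-2}=-1$. This gives $\zeta^2=1$, which contradicts $\zeta^{2d}=-1$.

Let $\mathrm{val}$ be an extension of the $3$-adic valuation to the splitting field of $P$. The extreme coefficients of $P$ have valuation $1$, the coefficients of $z$ and $z^{2d-1}$ have valuation $0$, and the others vanish. By the Newton polygon theorem \cite[Chapter II, \S6]{Neukirch}, one root of $P$ has valuation $1$, one has valuation $-1$, and all the others have valuation $0$. Fix $j$. The Galois group is transitive on the roots, so after composing $\mathrm{val}$ with an automorphism we may assume $\mathrm{val}(\zeta_j)=1$. Then $\mathrm{val}(\zeta_j^{-1})=-1$ and $\mathrm{val}(\zeta_l)=0$ for $l\ne j$.

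A relation $m_0\pi+\sum_lm_l\theta_l(1/3)=0$ with integer coefficients implies $\prod_l\zeta_l^{2m_l}=1$, and applying $\mathrm{val}$ gives $m_j=0$. As $j$ was arbitrary, the relation is trivial.

Finally, for each nonzero integer vector $(m_0,\dots,m_d)$, the real analytic function $m_0\pi+\sum_lm_l\theta_l(t)$ does not vanish at $t=1/3$. It therefore has at most countably many zeros in $(-1,1)$, and there are only countably many such vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\mbox{}\\
{\bf Proof of the first part}\\
If $T_n[f]$ is triangular, then Lemma \ref{lem:anti}, applied to $Y_nT_n[f]$ or to $T_n[f]Y_n$, gives $|s_n(f)|\le1$. This covers $k=1$ and $d=0$. Otherwise we divide $f$ by its lowest nonzero coefficient, which does not change $|s_n(f)|$, and we write
\[
f=z^{-w}A(z),\qquad A(0)=1,\qquad 0<w<\deg A,\qquad w\le d.
\]
Let $N=n+w$. From (\ref{eq:red}) we obtain $|s_n(f)|\le w+1\le d+1$. It remains to prove that $|s_n(f)|\le2$ if $A$ has two terms, and that $|s_n(f)|\le3$ if $A$ has three terms.

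Let $g$ be the greatest common divisor of the exponents of $A$, so that $A(z)=\tilde A(z^g)$, and let $q=\deg\tilde A$. Either $\tilde A=1-vz$ with $v\neq0$, or $\tilde A$ has the form (\ref{eq:tri}). The entry $(i,j)$ of $W_{N,w}[A]$ vanishes unless $i+j\equiv N-1\pmod g$. We group the indices $0,\dots,w-1$ according to their residue $b\in\{0,\dots,g-1\}$ modulo $g$. Two distinct residues with sum congruent to $N-1$ give a direct summand of the form
\[
\begin{bmatrix}O&X\\X^T&O\end{bmatrix},
\]
whose signature is $0$. A residue with $2b\equiv N-1\pmod g$ gives the summand $W_{N_b,w_b}[\tilde A]$, where
\[
N_b=1+\frac{N-1-2b}{g}
\]
and $w_b$ is the number of indices with residue $b$. Let $\sigma_b$ be the signature of this summand, with $\sigma_b=0$ if $w_b=0$. Then
\begin{equation}\label{eq:split}
s_n(f)=\delta_N-\sum_{2b\equiv N-1\ (\mathrm{mod}\ g)}\sigma_b.
\end{equation}

We have $w_b\le q$ because $w<gq$. If $w_b\ge1$, then $b+g(w_b-1)\le w-1$, and so
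\[
g(N_b-w_b)=N-1-2b-g(w_b-1)\ge n-b>-g.
\]
Hence $w_b\le N_b$. In the case of two terms, it follows that
\begin{equation}\label{eq:two}
\sigma_b\in\{0,\ \sgn v^{N_b-1}\}.
\end{equation}
In the case of three terms, Lemma \ref{lem:window} gives
\begin{equation}\label{eq:three}
|\sigma_b-\kappa\chi^{N_b-1}|\le1,
\end{equation}
where $\kappa$ and $\chi$ depend only on $\tilde A$. Both relations also hold when $w_b=0$.

If the sum in (\ref{eq:split}) has at most one summand, the required bounds follow, since $|\sigma_b|\le1$ in (\ref{eq:two}) and $|\sigma_b|\le2$ in (\ref{eq:three}). Otherwise $g$ is even, $N$ is odd, and there are exactly two residues $b,b'$, which differ by $g/2$. Then $|N_b-N_{b'}|=1$, and we may assume that $N_b$ is odd and $N_{b'}$ is even. Now $s_n(f)=1-\sigma_b-\sigma_{b'}$. With two terms, $\sigma_b\in\{0,1\}$ and $|\sigma_{b'}|\le1$, so $|s_n(f)|\le2$. With three terms,
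\[
|s_n(f)|\le|1-\kappa-\kappa\chi|+2=3,
\]
because $\kappa\in\{0,1\}$ and $\chi=\pm1$.

\medskip\noindent
{\bf Proof of the second part}\\
Let $d\ge1$ and let $t$ be such that $\pi,\theta_1(t),\dots,\theta_d(t)$ are linearly independent over $\Q$. By Lemma \ref{lem:indep}, this covers the values of $t$ in the statement. Write $f_{d,t}=z^{-d}A(z)$ as in (\ref{eq:fdt}), and let $\zeta_l=e^{\ii\theta_l(t)}$, $l=1,\dots,d$, be the roots of $A$ in the upper half-plane. The partial fraction expansion of $1/A$ gives
\[
c_j=-2\operatorname{Re}\sum_{l=1}^d\frac{\zeta_l^{-j-1}}{A'(\zeta_l)},\qquad j\ge0.
\]
For $\omega$ in the torus $\mathbb T^d=\{\omega\in\mathbb C^d:|\omega_1|=\dots=|\omega_d|=1\}$, define the real symmetric matrix
\[
\Phi(\omega)=\left[-2\operatorname{Re}\sum_{l=1}^d\frac{\omega_l\,\zeta_l^{i+j}}{A'(\zeta_l)}\right]_{i,j=0}^{d-1}.
\]
Then
\begin{equation}\label{eq:orbit}
W_{N,d}[A]=\Phi(\zeta_1^{-N},\dots,\zeta_d^{-N})\qquad\text{for } N\ge2d-1.
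\end{equation}

The polynomial $A$ has degree $2d$, and it is positive on $\R$ because $A(0)=1$ and $A$ has no real root. By the residue theorem,
\[
\int_{\R}\frac{x^j}{A(x)}\,dx=2\pi\ii\sum_{l=1}^d\frac{\zeta_l^{\,j}}{A'(\zeta_l)},\qquad0\le j\le2d-2.
\]
At the point $\omega^*=(\ii,\dots,\ii)$ we therefore have
\[
\Phi(\omega^*)=-\frac1\pi\left[\int_{\R}\frac{x^{i+j}}{A(x)}\,dx\right]_{i,j=0}^{d-1}.
\]
The matrix in brackets is the Gram matrix of $1,x,\dots,x^{d-1}$ with respect to a positive weight. Hence $\Phi$ is negative definite on an open neighbourhood $U$ of $\omega^*$, and positive definite on $-U$.

By the Kronecker--Weyl theorem \cite[Chapter 1, \S6]{KN}, the multiples of $(\beta_1,\dots,\beta_d)\in\R^d$ are uniformly distributed modulo $1$ whenever $1,\beta_1,\dots,\beta_d$ are linearly independent over $\Q$. We apply this with $\beta_l=-\theta_l(t)/\pi$. The points $(\zeta_1^{-N},\dots,\zeta_d^{-N})$ are then uniformly distributed in $\mathbb T^d$ as $N$ runs over the even integers and, by translation, as $N$ runs over the odd integers. So the odd $N$ for which this point lies in $U$ form a set of positive lower density. For all large $N$ in this set, (\ref{eq:red}) and (\ref{eq:orbit}) give
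\[
s_{N-d}(f_{d,t})=1-(-d)=d+1.
\]
In the same way, the large even $N$ for which the point lies in $-U$ give $s_{N-d}(f_{d,t})=-d$.

Since $f_{d,t}$ has at most four terms, this settles the case $k\ge4$, $d\ge1$. In every other case $j=M(k,d)$ belongs to $\{1,2,3\}$ and satisfies $j\le k$ and $j-1\le d$. It suffices to give a real even function with $j$ terms and degree $j-1$ whose signature is $j$ along an arithmetic progression. By (\ref{eq:red}), the following functions have this property.
\begin{itemize}
\item For $f=1$ we have $s_n(f)=1$ for odd $n$.
\item For $f=2\cos\theta$ we have $A=1+z^2$ and $w=1$. If $n\equiv2\pmod4$, then $W_{n+1,1}[A]=[-1]$ and $s_n(f)=2$.
\item For $f=2\cos2\theta-1$ we have $1/A=(1+z^2)/(1+z^6)$ and $w=2$. If $n\equiv7\pmod{12}$, then $W_{n+2,2}[A]=-I_2$ and $s_n(f)=3$.\qedhere
\end{itemize}
\end{proof}

Consequently, the constant $2d$ in Theorem \ref{thm:known} can be lowered to $d+1$ and no further. This remains so if one considers only large $n$ and only symmetric Toeplitz matrices with at most four nonzero diagonals and entries in $\{0,1,3\}$, as $3f_{d,1/3}$ shows. The bound for three diagonals, by contrast, involves neither their positions nor their values, so it also applies when these vary with $n$.

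\begin{remark}
For real even $f$, the matrix $T_n[f]$ commutes with $Y_n$. It has an orthonormal basis of eigenvectors of which $\lceil n/2\rceil$ are symmetric and $\lfloor n/2\rfloor$ are skew-symmetric. If $T_n[f]$ is nonsingular, and $e^-$ and $o^-$ are the numbers of negative eigenvalues of these two kinds, then $s_n(f)=\delta_n+2(o^--e^-)$. Interlacing of the even and odd spectra would give $|o^--e^-|\le1$. At the orders found above with $s_n(f_{d,t})=d+1$, the matrix is nonsingular by Lemma \ref{lem:red}, and we have instead $o^--e^-=\lceil d/2\rceil$.
\end{remark}

The equidistribution argument does not say how large $n$ must be before the signature becomes large. The following construction, which uses a different mechanism, gives explicit orders.

\begin{theorem}\label{thm:early}
Let $r\ge2$, let $m\ge2r-2$ be a multiple of $6$, and let $0<\varepsilon\le2^{-2m-1}$. Consider the trigonometric polynomial
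\[
f(\theta)=2\cos3r\theta+2\varepsilon e^{\ii\theta}\cos r\theta=z^{3r}+z^{-3r}+\varepsilon\bigl(z^{1+r}+z^{1-r}\bigr),
\]
which has four terms and degree $3r$. For $n=(2m+1)r$, the matrix $Y_nT_n[f]$ is nonsingular and $s_n(f)=r$. For the least admissible $m$ we have $n\le4r^2+5r$, and hence $s_n(f)\ge\frac12\sqrt n-1$.
\end{theorem}

\begin{proof}
We first bring the matrix close to saddle point form. Put $D=2r$, so that $n=mD+r$. The entry $(i,j)$ of $H=Y_nT_n[f]$ equals
\[
\begin{cases}
1,& i+j\in\{(m-1)D-1,\ (m+2)D-1\},\\
\varepsilon,& i+j\in\{mD-2,\ (m+1)D-2\},\\
0,&\text{otherwise.}
\end{cases}
\]
Split $\xi\in\R^n$ according to the residues modulo $D$ into vectors $x_b\in\R^{m+1}$ and $y_b\in\R^m$, $0\le b<r$, with components
\[
x_b(a)=\xi_{aD+b}\quad(0\le a\le m),\qquad y_b(l)=\xi_{(m-l)D-1-b}\quad(0\le l<m).
\]
For $x\in\R^{m+1}$ set $x(-1)=x(m+1)=0$. Define $E,F\in\R^{m\times(m+1)}$ and a quadratic form $Q$ by
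\begin{gather*}
(Ex)(l)=x(l)+x(l+1),\qquad(Fx)(l)=x(l-1)+x(l+2),\\
Q(x)=\sum_{a=0}^mx(a)\bigl(x(m-a)+x(m-1-a)\bigr).
\end{gather*}
Reading off the entries of $H$, we find
\[
\xi^TH\xi=2\sum_{b=0}^{r-1}y_b^TFx_b+2\varepsilon\sum_{b=1}^{r-1}y_b^TEx_{b-1}+\varepsilon Q(x_{r-1})+\varepsilon y_0^TRy_0,
\]
where $R$ has ones in the positions $(l,l')$ with $l+l'\in\{m-1,m\}$ and zeros elsewhere. In particular $\|R\|\le2$. Replacing $x_b$ by $\varepsilon^{b-r+1/2}x_b$ and $y_b$ by $\varepsilon^{r-b-1/2}y_b$ shows that $H$ is congruent to $H_0+\Delta$. Here $\Delta$ is the matrix of the form $\varepsilon^{2r}y_0^TRy_0$, and $H_0$ is the matrix of the form
\[
Q(x_{r-1})+2y_0^TFx_0+2\sum_{b=1}^{r-1}y_b^T(Fx_b+Ex_{b-1}).
\]
Thus $H_0$ is of the type considered in Lemma \ref{lem:saddle}, with
\[
B(x_0,\dots,x_{r-1})=(Fx_0,\ Fx_1+Ex_0,\ \dots,\ Fx_{r-1}+Ex_{r-2}).
\]

Next we describe $\ker B$. Call a vector symmetric if it is unchanged by reversal. The equation $Fx=0$ says that $x(a+3)=-x(a)$ for $-1\le a\le m-2$. Since $x(-1)=x(m+1)=0$ and $6$ divides $m$, the kernel of $F$ is spanned by the symmetric vector
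\[
(1,0,0,-1,0,0,1,\dots,-1,0,0,1)^T.
\]
Hence $F$ is onto. The block lower triangular matrix $B$ is then onto as well, and $\dim\ker B=r$. We also have $Y_mE=EY_{m+1}$ and $Y_mF=FY_{m+1}$. If $Fx$ is symmetric, then the skew-symmetric vector $x-Y_{m+1}x$ lies in $\ker F$, so it vanishes and $x$ is symmetric. By induction on $b$, all the blocks $x_b$ of a vector in $\ker B$ are symmetric. For a symmetric $x\ne0$,
\begin{equation}\label{eq:Qpos}
Q(x)=\frac12\sum_{a=-1}^m\bigl(x(a)+x(a+1)\bigr)^2>0.
\end{equation}

We claim that a vector in $\ker B$ with $x_{r-1}=0$ is zero. For such a vector, $X=\sum_{b=0}^{r-2}\lambda^bx_b$ satisfies $(F+\lambda E)X=0$ identically in $\lambda$. The polynomials $Z_a=X(a)+X(a+1)$, $-1\le a\le m$, have degree at most $r-2$ in $\lambda$, and this identity reads
\[
Z_{l+1}=(1-\lambda)Z_l-Z_{l-1},\qquad0\le l<m.
\]
Since $X$ is symmetric, $Z_{m/2-1}=Z_{m/2}$. If this polynomial were nonzero, the recurrence would give $\deg Z_m=\deg Z_{m/2}+m/2\ge r-1$, which is impossible. So it is zero, and the recurrence shows that all the $Z_a$ vanish. As $X(-1)=0$, we get $X=0$, which proves the claim.

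By the claim and (\ref{eq:Qpos}), the form $Q(x_{r-1})$ is positive definite on $\ker B$. Lemma \ref{lem:saddle} shows that $H_0$ is nonsingular and $s(H_0)=r$.

It remains to account for $\Delta$. The entries of $H_0$ are $0$ and $1$, with at most four ones in each row. So $\|H_0\|\le4$ and $|\det H_0|\ge1$, and every eigenvalue of $H_0$ has modulus at least $4^{1-n}$. Since
\[
\|\Delta\|\le2\varepsilon^{2r}\le2\cdot4^{-n}<4^{1-n},
\]
the matrices $H_0+\Delta$ and $H_0$ have the same inertia. Finally, one of $2r-2$, $2r$, $2r+2$ is a multiple of $6$, and for this $m$ we have $n\le4r^2+5r<4(r+1)^2$.
\end{proof}

\section{Numerical examples}

Formula (\ref{eq:red}) reduces the computation of $s_n(f)$ to a linear recurrence and a matrix of fixed order. We illustrate this in two small cases.

The first is the function $f=1+6\cos\theta$ considered in \cite{HMS}. Here $f/3=z^{-1}(1+z/3+z^2)$ and $c_j=\sin((j+1)\theta_1)/\sin\theta_1$, where $\theta_1=\arccos(-1/6)$. For even $n$, (\ref{eq:red}) becomes
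\[
s_n(f)=1-\sgn\sin\bigl((n+1)\theta_1\bigr).
\]
This gives the value $2$ reported in \cite{HMS} for $n=6,100,200$, and it gives $0$ for $n=4$ and $n=8$. The number $\theta_1/\pi$ is irrational, because $2\cos\theta_1=-1/3$ is not an algebraic integer. Hence each of the values $0$ and $2$ occurs for asymptotically half of the even orders.

The second is $f_{2,1/3}=2\cos2\theta+\frac23\cos\theta$. Here $c_0=1$ and
\[
c_j=-\tfrac13c_{j-1}-\tfrac13c_{j-3}-c_{j-4},\qquad j\ge1.
\]
To three decimal places, this recurrence gives
\[
W_{8,2}[A]=\begin{bmatrix}0.683&-0.171\\-0.171&0.551\end{bmatrix},\qquad
W_{27,2}[A]=\begin{bmatrix}-0.418&0.155\\0.155&-0.961\end{bmatrix}.
\]
The first matrix is positive definite and the second is negative definite. Therefore $s_6(f_{2,1/3})=-2$ and $s_{25}(f_{2,1/3})=3$, which are the two values $-d$ and $d+1$ of Theorem \ref{thm:main}.

\section{Conclusions}

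We have found the largest possible difference between the numbers of positive and negative eigenvalues of a real symmetrized Toeplitz matrix, as a function of the degree $d$ of the generating function and of the bound $k$ on the number of nonzero diagonals. The best constant in the $O(1)$ estimate of \cite{HMS} is $d+1$. It can be replaced by a constant independent of $d$ if and only if $k\le3$.

Two quantitative questions remain open. We have no bound for the least order at which four diagonals produce the extreme value $d+1$. We also do not know whether the growth $\sqrt n$ in Theorem \ref{thm:early} is the fastest possible for matrices of order $n$ with a bounded number of nonzero diagonals and arbitrary real entries.

\end{document}
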